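# Freezing of the dominant eigenvector in random geometric hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of hypergraphs starts from a nonlinear dominant eigenvector, which depends on a resolution parameter $p\ge1$. The Perron–Frobenius theorem makes this vector unique but does not describe its shape. Here we study the shape for the $k$-clique hypergraph of a Poisson random geometric graph on a torus of dimension $d\le3$, with $N$ vertices on average, radius $r\to0$ and mean degree much larger than $\log N$. If $Nr^4\to0$, then $p-1$ acts as a temperature. Below an explicit critical value, the eigenvector is a mixture of identical bumps with Poisson–Dirichlet weights. Each bump is the square of the ground state of the cubic nonlinear Schrödinger equation, and at $p=1$ only one bump remains. Across the critical value, the entropy of the eigenvector jumps for $d=2,3$ and changes continuously for $d=1$. In the plane, the critical value depends on the mean degree but not on the size of the network. If $Nr^4\to\infty$, the eigenvector is asymptotically constant for $1\le p\le2$.

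## I. Introduction

Spectral methods infer the organization of a network from a few eigenvectors. Michoel and Nachtergaele [1] carried this approach over to hypergraphs. They proved a Perron–Frobenius theorem for a nonlinear ratio with a parameter $p\ge1$, and obtained clusters by thresholding its maximizer. Testing the method on the edges and triangles of random geometric graphs, they made two observations. At $p=1$, the dominant eigenvector is concentrated on a small group of vertices. As $p$ increases, the best cluster changes sharply from small to macroscopic, independently of the size of the network.

Neither observation is explained by existence and uniqueness. Localization of network eigenvectors is usually attributed to hubs [2], but in a sufficiently dense geometric graph all degrees are asymptotically equal. Moreover, for hyperedges with three or more vertices, or for $p>1$, the eigenvalue problem is nonlinear. To interpret the output of the method, one would like to know when the eigenvector localizes, what it selects, and what $p$ controls.

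Here we answer these questions in dimensions $d\le3$, for mean degree growing faster than $\log N$. When $Nr^4\to0$, the eigenvector is trapped by weak fluctuations of the vertex density, and it weighs the traps by a Gibbs distribution at a temperature proportional to $p-1$. We find the freezing temperature, the shape and weights of the traps below it, and the entropy on both sides (Section III). When $Nr^4\to\infty$, there is no localization. The main tool is the eigenvector at a second, larger value of $p$. Dividing by it removes the short-range randomness and leaves a continuum variational problem (Sections IV and V, and the appendices).

## II. Geometric graphs and hypergraphs

Fix $d\in\{1,2,3\}$ and $k\ge2$. The vertex set $\mathcal V$ is a Poisson process of intensity $N$ on the $d$-dimensional unit torus, and we identify vertices with their positions. A set $E$ of $k$ vertices is a hyperedge if its diameter is at most $r$. Throughout,
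$$N\to\infty,\qquad r\to0,\qquad \rho:=Nr^d\gg\log N.\tag{1}$$
We write *whp* for "with probability tending to one" and $\operatorname{osc}$ for maximum minus minimum. Constants $c,C$ do not depend on $N$. They depend on the auxiliary parameters $s,\eta$ below only when these appear as subscripts.

For $x\ge0$ put
$$\mathcal R(x)=\sum_E\prod_{i\in E}x_i^{1/k},\qquad \mathcal R_p(x)=\frac{\mathcal R(x)}{\|x\|_p},\qquad\lambda_p=\max_x\mathcal R_p(x).\tag{2}$$
For a connected hypergraph and $p\ge1$, the maximizer is positive and unique up to scale [1, Theorem 1]. Normalized to have sum one, it is the *dominant eigenvector* $x^{(p)}$. For $k=2$ and $p=1$ it is the entrywise square of the usual adjacency eigenvector.

The function $\mathcal R$ is concave and homogeneous of degree one. Let $\Psi_E(x)$ be the arithmetic mean minus the geometric mean of $x$ on $E$. It is convex. Homogeneity, compactness and Taylor expansion near constant vectors give
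$$c\,(\operatorname{osc}_Eu)^2\le\Psi_E(u^2)\le C(\operatorname{osc}_Eu)^2\qquad(u\ge0).\tag{3}$$

Let $\mathcal Z$ be the set of tuples $(\zeta_1=0,\zeta_2,\dots,\zeta_k)$ of points in $\mathbb R^d$ with diameter at most one. For a uniform element $\zeta$ of $\mathcal Z$, with centroid $\bar\zeta$, define
$$\sigma=\frac2{dk}\,\mathbb E\sum_j|\zeta_j-\bar\zeta|^2,\qquad\bar\lambda=\frac{|\mathcal Z|\rho^{k-1}}{k!}.$$

Divide the torus into cubic *cells* of side $\eta_*r$, where $1/(4\sqrt d)\le\eta_*\le1/(2\sqrt d)$. The vertices in two touching cells form a clique. For $\eta=2^{-j}\eta_*$, subdivide the cells into *$\eta$-cells* of side $\eta r$; "fixed $\eta$" means fixed $j$. A configuration is *$\eta$-regular* if every $\eta$-cell contains $(1\pm4\eta)\rho\eta^d$ vertices. Every vertex then lies in $(1+O(\eta))k\bar\lambda$ hyperedges.

By (1) and the Chernoff bound, $\mathcal V$ is whp $\eta_N$-regular for some $\eta_N$ tending slowly to zero. We then simply call it *regular*. Regular configurations are connected.

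## III. Dominant eigenvectors and the freezing transition

Let $Q$ be the positive, radial, decaying solution of $\Delta Q-Q+Q^3=0$ in $\mathbb R^d$. Put $Q_z=Q(\cdot-z)$, $q=\|Q^2\|_2$ and $\nu=2/(4-d)$. Pohozaev's identity reads $q^2=2\nu\|Q\|_2^2$. We use the sharp Gagliardo–Nirenberg inequality in the form
$$\sup_{\|U\|_2=1}\Bigl(\sqrt\theta\,q\|U\|_4^2-\|\nabla U\|_2^2\Bigr)=\theta^\nu.\tag{4}$$
For $\theta=1$, every non-negative maximizing sequence approaches the set $\{Q_z/\|Q\|_2\}$ in $H^1$. Both statements follow by scaling from [3, Theorem 4.1 and Lemma 4.2].

When $Nr^4\to0$, define
$$\Lambda=\frac d{4-d}\log\frac1{Nr^4},\qquad \ell^{4-d}=\frac{\sigma^2q^2\rho}{2(k-1)^2\Lambda},\qquad\omega=\frac\sigma{\ell^2},\qquad n=\rho\ell^d.\tag{5}$$
Then $\ell,\Lambda\to\infty$, and
$$\log(N/n)\sim\Lambda,\qquad\omega^2n=2(k-1)^2\Lambda/q^2.\tag{6}$$
We parametrize $p$ by a fixed number $\beta\ge0$, through
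$$\gamma:=1-\frac1p=\frac{\beta\omega}\Lambda,\qquad\text{and set}\quad\beta_c=\min(1,\nu).\tag{7}$$
The *soliton* at a point $z$ of the torus is the vector
$$\phi^z_i=\frac1{n\|Q\|_2^2}\,Q\Bigl(\frac{\operatorname{dist}(i,z)}{\ell r}\Bigr)^2 .\tag{8}$$
On regular configurations its total mass is $1+o(1)$, carried by of order $n$ vertices.

For $0<a<1$, the Poisson–Dirichlet law $\mathrm{PD}(a)$ is obtained by ranking the points of a Poisson process with intensity $a\tau^{-a-1}d\tau$ on $(0,\infty)$ and dividing by their sum. We let $\mathrm{PD}(0)$ be the point mass at $(1,0,0,\dots)$.

**Theorem 1.** *Assume (1), $Nr^4\to0$ and $0\le\beta<\beta_c$. There are random points $z_j$ and weights $w_1\ge w_2\ge\dots\ge0$ with sum one such that*
$$\Bigl\|x^{(p)}-\sum_jw_j\phi^{z_j}\Bigr\|_1\to0\quad\text{in probability},$$
*and $(w_j)$ converges in law to $\mathrm{PD}(\beta/\nu)$. Any fixed number of the $z_j$ converge in law to independent uniform points. In particular, $x^{(1)}$ is asymptotically a single soliton.*

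Let $H(x)=-\sum_ix_i\log x_i$, so that $e^{H(x)}$ is the effective number of vertices carrying $x$.

**Theorem 2.** *Assume (1), $Nr^4\to0$ and $\beta>0$, with $\beta\ne1$ if $d\ge2$. Then, in probability,*
$$\frac{\log N-H(x^{(p)})}\Lambda\to\begin{cases}1,&\beta<\beta_c,\\ (2/(3\beta))^3,&d=1,\ \beta\ge2/3,\\0,&d\in\{2,3\},\ \beta>1.\end{cases}$$

**Theorem 3.** *Assume (1) and $Nr^4\to\infty$. Then $\max_ix_i^{(p)}/\min_ix_i^{(p)}\to1$ in probability, uniformly in $1\le p\le2$.*

In the plane, a soliton has of order $\rho^2/\log(N/\rho^2)$ vertices, and the transition takes place at
$$1-\frac1{p_c}=\frac{2(k-1)^2}{\sigma q^2\rho},\qquad q^2\approx23.4.$$
The size of the network has cancelled. For ordinary graphs, $\sigma=1/8$ and $p_c-1\approx2.15/D$, where $D=\pi\rho$ is the mean degree.

The mechanism is as follows. The torus contains about $e^\Lambda$ regions of diameter $\ell r$. In about $e^{(1-\theta)\Lambda}$ of them, an excess of vertices raises $\mathcal R$ by the relative amount $\omega\theta^\nu$. Spreading $x$ over all of these gains a further $\beta\omega(1-\theta)$ from the norm. The eigenvector selects the $\theta$ that maximizes the sum.

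## IV. The local variational problem

In this section and the next, $Nr^4\to0$ and lengths are measured in units of $\ell r$. We change $\ell$ and $n$ by factors $1+o(1)$, keeping $\omega$ and $\Lambda$, so that the torus splits into $M$ cubic *tiles* of side $\lfloor\Lambda^2\rfloor$. We also take $\ell/\eta_*$ to be a power of two. A *region* is a cube of side at most $\Lambda^2$ made of unit grid boxes. The numbers of tiles and of regions are both $e^{(1+o(1))\Lambda}$.

On a regular configuration, split each $\eta_N$-cell into pieces of equal volume, one for each of its vertices. Every piece has volume $(1+o(1))/n$. In this way a function on $\mathcal V$ becomes a function on the torus, and a probability vector $x$ gives the approximate density $nx$.

For a grid box $b$ of dyadic side $s\le1$, containing $N_b$ vertices, define
$$\xi_b=\frac{k-1}\omega\Bigl(\frac{N_b}{ns^d}-1\Bigr).\tag{9}$$
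Let $\xi$ be the periodic function equal to $\xi_b$ on each box of side $s$. The following proposition is proved in the appendices.

**Proposition 4.** *There is a deterministic $\lambda_*=(1+o(1))\bar\lambda$ such that, for every fixed $s$, the functional*
$$J(x)=\omega^{-1}\bigl(\mathcal R(x)/\lambda_*-1\bigr)$$
*whp has the following properties.*

*(a) For every probability vector $x$ supported in a region and satisfying $J(x)\ge-1$, there is $U\ge0$ on $\mathbb R^d$ with $\|U\|_2=1$, $\|\nabla U\|_2\le C$, $\|nx-U^2\|_{L^1}=o(1)$ and*
$$J(x)\le\int\xi U^2-\|\nabla U\|_2^2+Cs^{1/4}.$$

*(b) Fix a smooth function of unit $L^2$ norm that is positive on an open ball and zero outside it. For every translate $U$ of this function, there is a probability vector $x$ on its support, with entries $O(1/n)$, such that*
$$J(x)\ge\int\xi U^2-\|\nabla U\|_2^2-Cs^{1/4}\|U\|_{H^1}^2.$$

The variables $\xi_b$ are independent. By (6) and Stirling's formula, for fixed $t\ge0$,
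$$\mathbb P(\pm\xi_b\ge t)=\exp\bigl(-(s^dt^2/q^2+o(1))\Lambda\bigr).\tag{10}$$
For a region $A$, put $W_A=\xi\,1_A1_{\{|\xi|>s\}}$ and $\theta_A=\|W_A\|_2^2/q^2$.

Each box on which $W_A\neq0$ contributes at least $s^{d+2}/q^2$ to $\theta_A$. So if $\theta_A\ge\theta$, a bounded number of boxes already contribute $\theta$, and these can be chosen in $e^{o(\Lambda)}$ ways. Hence $\mathbb P(\theta_A\ge\theta)\le e^{-(\theta-o(1))\Lambda}$. Applying Markov's inequality at $\theta=s,2s,\dots,1+s$, we obtain whp
$$\max_A\theta_A\le1+s,\qquad\sum_Ae^{\Lambda\theta_A}\le e^{(1+2s)\Lambda}.\tag{11}$$
In particular, $|\xi|\le C_s$. Proposition 4(a) and (4) now give, for probability vectors on $A$,
$$J(x)\le\int W_AU^2-\|\nabla U\|_2^2+Cs^{1/4}\le\theta_A^\nu+Cs^{1/4}.\tag{12}$$
The final bound also holds, trivially, when $J(x)<-1$.

**Lemma 5.** *Fix $\theta,\delta>0$ with $\theta+\delta<1$. Whp there are at least $e^{(1-\theta-\delta)\Lambda}$ probability vectors with disjoint supports, each supported in one tile, with entries $O(1/n)$ and $J\ge\theta^\nu-\delta$.*

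*Proof.* Choose $U$ as in Proposition 4(b), attaining (4) to within $\delta/2$. Let $f$ be obtained by averaging $\sqrt\theta\,qU^2/\|U\|_4^2$ over boxes of side $s$. Then $\|f\|_2^2\le\theta q^2$. By (10), the event that $\xi\ge f$ on the support of $f$ has probability at least $e^{-(\theta+o(1))\Lambda}$. For small $s$, this event and Proposition 4(b) give $J\ge\theta^\nu-\delta$. There are at least $cN/n$ disjoint integer translates of the support inside tiles, and their events are independent. ∎

Given $\delta,\delta'>0$, call a tile *good* if it is regular and every probability vector $x$ on it with $J(x)\ge1-\delta$ has a *center* $z$, meaning that
$$\bigl\|nx-Q_z^2/\|Q\|_2^2\bigr\|_{L^1}\le\delta',\qquad\sup_B\Bigl|\xi_B-\int_BQ_z^2\Bigr|\le\delta'.\tag{13}$$
Here $B$ runs over the unit grid boxes of $\mathbb R^d$, and $\xi_B$ is set to zero outside the tile.

**Lemma 6.** *For every sequence $\delta\to0$, there is a sequence $\delta'\to0$ such that a tile is good with probability $1-o(1/M)$.*

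*Proof.* Fix $s$ and suppose that $J(x)\ge1-s$. By (11) and (12), both the inequality $\int W_AU^2\le(1+s)q\|U\|_4^2$ and the bound (4) with $\theta=1$ are equalities up to $Cs^{1/4}$. Thus $U$ is close in $H^1$ to some $Q_z/\|Q\|_2$. Near-equality in the Cauchy–Schwarz inequality then makes $W_A$ close to $Q_z^2$ in $L^2$. Both errors vanish with $s$, and $|\xi-W_A|\le s$ on $A$.

Letting $s\to0$ slowly shows that whp all tiles are good. Since $\lambda_*$ is deterministic, goodness depends only on the vertices in the tile. The $M$ tiles are independent and identically distributed, so each fails with probability $o(1/M)$. ∎

## V. From local solutions to the dominant eigenvector

### A. Entropy

Let $\sum_a\chi_a^2=1$, where the $\chi_a\ge0$ are $C/\Lambda$-Lipschitz and each hyperedge meets a bounded number of their supports. Hyperedges have diameter at most $1/\ell$, so (3) gives
$$\sum_a\mathcal R(\chi_a^2x)=\sum_E\Bigl(1-\sum_a\Psi_E(\chi_a^2)\Bigr)\prod_{i\in E}x_i^{1/k}\ge\Bigl(1-\frac{C\omega}{\Lambda^2}\Bigr)\mathcal R(x).\tag{14}$$
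For probability vectors we also have, using Jensen's inequality on the right,
$$-\gamma\log\max_ix_i\le-\log\|x\|_p\le\gamma H(x).\tag{15}$$

*Proof of Theorem 2.* Write $\Theta(x)=(\log N-H(x))/\Lambda$ and $\psi(\beta)=\max_{0\le\theta\le1}(\theta^\nu-\beta\theta)$. Take a partition $(\chi_A)$ as above, supported in distinct regions $A$. For any probability vector $x$, put $\mu_A=\|\chi_A^2x\|_1$. By (12) and (14),
$$J(x)\le\sum_A\mu_A\theta_A^\nu+Cs^{1/4}.$$
A region contains at most $2n\Lambda^{2d}$ vertices, so $H(x)\le H(\mu)+\log n+o(\Lambda)$. Jensen's inequality and (11) give
$$H(\mu)+\Lambda\sum_A\mu_A\theta_A\le\log\sum_Ae^{\Lambda\theta_A}\le(1+2s)\Lambda.$$
Therefore $\Theta(x)\ge\sum_A\mu_A\theta_A-3s$. Since $s$ is arbitrary, for every fixed $\beta'>0$ we have whp
$$J(x)-\beta'\Theta(x)\le\psi(\beta')+o(1)\quad\text{for all }x.$$

Now compare $x^{(p)}$ with the average of the vectors in Lemma 5. By concavity this average has $J\ge\theta^\nu-\delta$, and its entries are $O(e^{-(1-\theta-\delta)\Lambda}/n)$. Maximality of $x^{(p)}$ and (15) give, after optimizing over $\theta$ and $\delta$,
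$$J(x^{(p)})-\beta\Theta(x^{(p)})\ge\psi(\beta)-o(1).$$
Subtracting yields $(\beta-\beta')\Theta(x^{(p)})\le\psi(\beta')-\psi(\beta)+o(1)$. Let $\beta'$ approach $\beta$ from either side. Then $\Theta(x^{(p)})\to-\psi'(\beta)$ wherever $\psi$ is differentiable. This limit is the maximizing $\theta$, which has the stated values. ∎

### B. The best tiles

Define the score $F(x)$ by
$$\mathcal R_p(x)=\lambda_*n^\gamma e^{\omega F(x)/\Lambda},$$
and let $F_A$ be its maximum over vectors supported in the tile $A$. By (15), $F(x)/\Lambda\le J(x)+o(1)$ for probability vectors on a regular tile. For the vectors in Lemma 5, (15) also gives $F/\Lambda\ge\theta^\nu-\delta-o(1)$. Hence
$$\max_AF_A/\Lambda\to1\quad\text{in probability}.\tag{16}$$

By (6), $\log N=O(\Lambda+\log\ell)$, so $\gamma\log N\to0$. If $\|x\|_p=1$, then $x_i^p\le x_i$ and $\|x\|_1\le|\mathcal V|^\gamma$. Consequently, for every $x\geq 0$ on a regular configuration or tile,
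$$\bigl\|x/\|x\|_1-x^p/\|x\|_p^p\bigr\|_1=o(1).\tag{17}$$

Put $P(t)=M\,\mathbb P(F_A>t)$.

**Lemma 7.** *For every fixed $u\in\mathbb R$ and every sequence $t\sim\Lambda$,*
$$P(t+u)\ge(e^{-u/\nu}-o(1))P(t)-o(1).$$

*Proof.* Fix a nonzero $u'>u$ and a small $\delta>0$. Choose the tolerance in Lemma 6 so that, on a good tile with $F_A>t$, the maximizing probability vector $x$ has a center $z$. By (13), the distance from $z$ to the complement of the tile tends to infinity.

For $a\in\mathbb R^d$, let $\mathcal A_a$ be the event that the tile is good, $F_A>t$ and $|z-a|\le\delta$. Let $B$ be the unit box containing $a$, and put
$$\kappa_a=\int_BQ_a^2/\|Q\|_2^2\ge c,\qquad j=\Bigl\lfloor\frac{u'\omega n}{(k-1)\kappa_a\Lambda}\Bigr\rfloor.$$
Then $|j|$ is of order $\ell^2$. If $j>0$, add $j$ independent uniform vertices to $B$. If $j<0$, delete $|j|$ uniformly chosen vertices from $B$. All estimates below are uniform on $\mathcal A_a$ and in $a$.

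*Change in probability.* Given their number, the vertices in $B$ are independent and uniform. The operation therefore changes only the Poisson weight of $N_B$. It multiplies this weight by
$$\frac{n^jN_B!}{(N_B+j)!}=\exp\Bigl(-\frac{j\omega\xi_B}{k-1}+o(1)\Bigr)=\exp\bigl(-u'/\nu+O(\delta)+o(1)\bigr).$$
Here we used $j^2/n\to0$, (13), (6) and $q^2=2\nu\|Q\|_2^2$.

*Change in score.* Write $\phi=\phi^z$, extended to all points by (8). Let $g(y)$ be the sum of $\prod_{i\in S}x_i^{1/k}$ over the $(k-1)$-sets $S$ of original vertices that form a hyperedge with $y$. If $x$ were equal to $\phi$, regularity would give $g=(1+o(1))k\bar\lambda\phi^{1-1/k}$ on $B$.

In fact $\|x^{1/k}-\phi^{1/k}\|_k^k\le\|x-\phi\|_1=o(1)$, and $\phi$ is of order $1/n$ near $B$. Hölder's inequality and (17) therefore give
$$\phi_y^{1/k}g(y)=k\bar\lambda\phi_y+o(\bar\lambda/n),\qquad x_i^{1/k}g(i)=k\bar\lambda\phi_i+o(\bar\lambda/n),\qquad x_i^p=\phi_i+o(1/n).$$
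The errors are bounded in absolute mean, over $y\in B$ and over the vertices $i\in B$ respectively.

Give each added vertex $y$ the entry $\phi_y$. It increases $\mathcal R$ by at least $\phi_y^{1/k}g(y)$. A deleted vertex $i$ decreases $\mathcal R$ by at most $x_i^{1/k}g(i)$. Initially $\mathcal R(x)\sim\bar\lambda$ and $\|x\|_p\sim1$.

Let $\kappa_z=\int_BQ_z^2/\|Q\|_2^2$. By Markov's inequality and the law of large numbers, with probability $1-o(1)$ the change in $\log\mathcal R$ is at least $k\kappa_zj/n-o(|j|/n)$, and the change in $\log\|x\|_p$ is $\kappa_zj/n+o(|j|/n)$. So $F$ changes by at least $u'-O(\delta)-o(1)$. This exceeds $u$ if $\delta$ is small.

*Counting the images.* The operation changes $\xi_B$ by $O(1/\Lambda)$. Let $\mathcal B_a$ be the event that the second inequality in (13), with $\delta'+C/\Lambda$ in place of $\delta'$, holds for some $z$ within distance $\delta$ of $a$. We have shown that
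$$\mathbb P(F_A>t+u,\ \mathcal B_a)\ge e^{-u'/\nu-O(\delta)-o(1)}\,\mathbb P(\mathcal A_a).\tag{18}$$

The numbers $\int_BQ_z^2$ determine $z$, because they determine the mass of $Q_z^2$ in the coordinate half-spaces. They are continuous in $z$ and decay away from $z$. By compactness modulo integer translations, the points $z$ compatible with a given configuration form a set of diameter $o(1)$. Hence the set of $a$ for which $\mathcal B_a$ holds has at most $1+o(1)$ times the volume of a ball of radius $\delta$.

Integrate (18) over $a$ and apply Lemma 6. Finally let $\delta\to0$ and $u'\downarrow u$. ∎

Let $t_N=\inf\{t:P(t)\le1\}$. By (16), $t_N\sim\Lambda$. Apply Lemma 7 from just below $t_N$ to $t_N+u$, and from $t_N+u$ to $t_N$. This gives
$$P(t_N+u)\to e^{-u/\nu}.$$
Since the tiles are independent, the points $F_A-t_N$ converge to a Poisson process of intensity $\nu^{-1}e^{-u/\nu}du$.

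Suppose that $0<\beta<\beta_c$, and put
$$w_A=e^{F_A/\beta}\Big/\sum_{A'}e^{F_{A'}/\beta}.$$
We check that low scores contribute little to the denominator. On $[0,1]$ we have $\theta^\nu\le1-\beta_c(1-\theta)$. By (11) and (12), whp
$$\sum_Ae^{(F_A-t_N)/\beta_c}\le e^{o(\Lambda)}.$$
So if $\delta_N\to0$ slowly, the tiles with $F_A\le t_N-\delta_N\Lambda$ contribute $o(1)$ to $\sum_Ae^{(F_A-t_N)/\beta}$.

Next fix $\beta'\in(\beta,\nu)$. Lemma 7 holds for every sequence $t\sim\Lambda$, so it is uniform on $|t-t_N|\le\delta_N\Lambda+1$. Iterating it with $u=1$ gives $P(t_N-i)\le Ce^{i/\beta'}$ in this range. The expected contribution of the scores between $t_N-\delta_N\Lambda$ and $t_N-I$ is therefore $O(e^{-I(1/\beta-1/\beta')})$, which vanishes as $I\to\infty$.

Under $u\mapsto e^{u/\beta}$, the limiting Poisson process becomes the one that defines $\mathrm{PD}(\beta/\nu)$. Hence the ranked weights $w_A$ converge in law to $\mathrm{PD}(\beta/\nu)$.

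### C. The weights of the eigenvector

*Proof of Theorem 1.* Rescale $x=x^{(p)}$ so that $\|x\|_p=1$. Choose $\chi^2+\bar\chi^2=1$ as in (14), with $\chi=0$ within distance $1$ of the tile boundaries and $\chi=1$ beyond distance $\Lambda$. The set $\{\chi<1\}$ occupies a fraction $O(1/\Lambda)$ of the torus. By translation invariance, its expected mass under $x^p$ is $O(1/\Lambda)$.

Put $x'=\chi^2x$ and $\tau=\|\bar\chi^2x\|_p^p$. In probability, $\tau\to0$ and $\|x^p-x'^p\|_1\to0$. Also $\|x'\|_p^p\le1-\tau$ and $\mathcal R(\bar\chi^2x)\le\lambda_p\tau^{1/p}$. Using (14) and the inequality $\tau^{1/p}+(1-\tau)^{1/p}\le1+C\gamma\sqrt\tau$, we obtain whp
$$\mathcal R_p(x')\ge\lambda_p\frac{1-C\omega/\Lambda^2-\tau^{1/p}}{(1-\tau)^{1/p}}\ge\lambda_p\bigl(1-o(\omega/\Lambda)\bigr).\tag{19}$$

Let $x^A$ be the restriction of $x'$ to the tile $A$, and put $\mu_A=\|x^A\|_p^p/\|x'\|_p^p$. No hyperedge meets the supports of two of these restrictions. Thus
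$$\mathcal R_p(x')=\lambda_*n^\gamma\sum_A\mu_A^{1-\gamma}e^{\omega F(x^A)/\Lambda}.\tag{20}$$

Suppose first that $\beta>0$. Combining the $\ell^p$-normalized maximizers of the tiles, with coefficients $w_A^{1/p}$, gives
$$\lambda_p\ge\lambda_*n^\gamma\Bigl(\sum_Ae^{F_A/\beta}\Bigr)^\gamma.$$
Put $w'_A=w_Ae^{(F(x^A)-F_A)/\beta}\le w_A$. By (19), (20) and the arithmetic–geometric mean inequality,
$$1-o(\gamma)\le\sum_A\mu_A^{1-\gamma}(w'_A)^\gamma\le1-2\gamma+2\gamma\sum_A\sqrt{\mu_Aw'_A}.$$
It follows that $\|\mu-w\|_1\to0$ and $\|w-w'\|_1\to0$. In particular, $F(x^A)-F_A\to0$ in probability for any fixed number of the best tiles.

If $\beta=0$, use instead $\lambda_1\ge\lambda_*e^{\omega\max_A F_A/\Lambda}$. Then (19) and (20) give
$$\sum_A\mu_A\min\Bigl(1,\ \max_{A'}F_{A'}-F(x^A)\Bigr)\to0.$$
The gap between the two largest scores converges in law to a positive variable. So the best tile has $\mu_A\to1$ and $F(x^A)-F_A\to0$.

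In both cases, Lemma 6 shows that the normalized restrictions to these tiles are asymptotically solitons. Let $z_j$ be the center in the $j$th best tile, or the midpoint of that tile if there is no center. Equation (17) and the convergence of the weights give the stated approximation. The positions are asymptotically independent and uniform, because the tiles are exchangeable and their diameter on the unit torus tends to zero. ∎

## VI. Relation to previous work

The eigenvector (2), and the numerical observations that motivate this paper, come from [1]. For uniform hypergraphs, existence and uniqueness are also part of the Perron–Frobenius theory of tensors [4]. Spectra of Laplacians of random geometric graphs are studied in [5, 6]. Chatterjee and Harel [7] prove a different kind of localization, in which the graph is conditioned to have too many edges. We know of no earlier description of the nonlinear eigenvector in this model, or of its transition in $p$.

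The linear case $k=2$, $p=1$ resembles a random Schrödinger operator, and the role of $Q$ goes back to the optimal fluctuation method [8]. For the white-noise Anderson Hamiltonian in one dimension, Dumaz and Labbé [9] proved Poisson statistics and identified the shape of the eigenfunctions. Eigenvalue asymptotics governed by (4) in higher dimensions are due to Chouk and van Zuijlen [10] and to Hsu and Labbé [11]. An edge localization transition for band random graphs, with a hyperbolic secant profile, appears in [12]. These works concern linear operators.

Several ideas in our proof have earlier forms. Inequality (14) is a version of the IMS localization formula. Removing a rough potential by an exponential change of variables is used in [13]. Estimating a regularized corrector through its Green function and its sensitivity to the randomness follows Gloria and Otto [14]. Obtaining extreme-value statistics by shifting the potential is related to the method of Biskup and König [15]. Poisson–Dirichlet weights are the signature of the frozen phase of the random energy model [16, 17].

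## VII. Conclusions

For random geometric hypergraphs with $d\le3$ and $\rho\gg\log N$, the dominant eigenvector at $p=1$ localizes when $Nr^4\to0$, although the model has neither hubs nor planted communities. Localization alone is therefore not evidence of a module. In this regime the resolution parameter has a precise meaning. Throughout the frozen phase it changes the weights of the solitons, while their size and shape stay the same. In the plane, this phase ends at a value of $p$ that depends only on $k$ and the mean degree.

Our theorems concern the eigenvector and do not analyze the subsequent thresholding step. They also leave open the bounded-degree regime simulated in [1], the window in which $Nr^4$ is of order one, and the shape of the eigenvector for $\beta\ge\beta_c$.

## Appendix A: The eigenvector at larger $p$

In this appendix and the next, lengths are measured in units of $r$. The torus has side $L=1/r$ and the intensity is $\rho$. We fix a small $\eta_0$ and consider only $\eta\le\eta_0$.

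### 1. Linearization

For $0<\epsilon\le1$, let $h=h^\epsilon$ solve
$$k\bar\lambda\,e^{(1+\epsilon)h_i}=m_i:=\sum_{E\ni i}e^{h_E},\tag{A1}$$
where $h_E$ is the mean of $h$ on $E$. After taking logarithms, this is a fixed-point equation for a contraction in the maximum norm. It has a unique solution when all degrees are positive. By the Euler–Lagrange equations, $e^h$ is a multiple of $x^{(1+\epsilon)}$. On an $\eta$-regular configuration, evaluating (A1) at the extrema of $h$ gives $|\epsilon h_i|\le C\eta$.

**Lemma 8.** *On an $\eta$-regular configuration, $h$ varies by at most $C\eta$ within each $\eta$-cell.*

*Proof.* With $u=e^{h/k}$, equation (A1) reads
$$(1+O(\eta))k\bar\lambda u_i^{k-1}=\sum_{E\ni i}\prod_{j\in E\setminus i}u_j.$$
Let $i$ minimize $u$ on two touching cells. The right side is at least $c\bar\lambda u_i^{k-2}$ times the mean of $u$ on these cells, so this mean is at most $Cu_i$. Hence the means of neighboring cells are comparable, and each entry is at least $c$ times the mean of its cell.

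For any $i$, the right side is at most $(\sum_{|j-i|\le1}u_j)^{k-1}$. So each entry is also at most $C$ times the mean of its cell. Finally, for two vertices in the same $\eta$-cell, the right sides differ in $O(\eta\bar\lambda)$ terms, and all terms are comparable. ∎

Put $\alpha=1-1/k$, and define
$$S_{ij}=\frac{1_{\{i\ne j\}}}{(k-1)m_i}\sum_{E\ni i,j}e^{h_E},\qquad G=\bigl(\epsilon+\alpha(I-S)\bigr)^{-1},\qquad T=\epsilon GS.$$
The matrices $S$, $\epsilon G$ and $T$ are stochastic and reversible with respect to $m$. By the definitions and by differentiation of (A1),
$$\epsilon G=\frac{\epsilon I+\alpha T}{\epsilon+\alpha},\qquad\partial_\epsilon h=-Gh.\tag{A2}$$

To add a vertex $y$ continuously, give it weight $a_y=a\in(0,1]$, and give all other vertices weight $a_i=1$. Multiply the term of each hyperedge by the product of its vertex weights, and multiply the left side of (A1) by $a_i$. Differentiation then gives
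$$\partial_ah_i=\frac{k-1}\epsilon\,\frac{T_{iy}}a.\tag{A3}$$
As $a\to0$, the entries at the old vertices tend to the solution without $y$.

**Lemma 9.** *Suppose that the configuration is $\eta$-regular, possibly with one additional weighted vertex, that $\operatorname{osc}h\le1$, and that $\epsilon\ge L^{-2}$. Then $T_{ij}\le a_j\Gamma(i-j)/\rho$ for a deterministic function $\Gamma$ satisfying*
$$\|\Gamma\|_2+\|\Gamma\|_\infty\le C\epsilon^{d/4},\qquad\int_{|z|\ge R}\Gamma\le Ce^{-cR\sqrt\epsilon}\quad(R\ge0).\tag{A4}$$
*These bounds also hold with $\rho^{-1}\sum_i$ in place of integration.*

*Proof.* Lift the configuration periodically to $\mathbb R^d$. Normalize $m_i$ to be comparable to $a_i/\rho$, and take norms with respect to $m$. Let
$$\mathcal D(f)=\rho^{-2}\sum a_ia_j(f_i-f_j)^2,$$
where the sum runs over pairs in equal or touching cells. Such pairs have $(S^2)_{ij}\ge ca_j/\rho$, so $\|f\|_2^2-\|Sf\|_2^2\ge c\mathcal D(f)$.

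The form $\mathcal D$ controls both the deviations of $f$ from its cell means and the differences of neighboring cell means. The Nash inequality on $\mathbb Z^d$ therefore gives
$$\|f\|_2^2\le CR^2\mathcal D(f)+CR^{-d}\|f\|_1^2\qquad(R\ge1).$$
The one-step density of $S$ is bounded. The squared norms $e_t$ of the $t$-step densities thus satisfy $e_t-e_{t+1}\ge ce_t^{1+2/d}$. By reversibility and the Cauchy–Schwarz inequality, all $t$-step densities are at most $Ct^{-d/2}$.

We now use a theorem of Hebisch and Saloff-Coste [18, Theorem 2.1]. A symmetric Markov kernel with this uniform bound, and with jumps of length at most one, has $t$-step densities at most $C't^{-d/2}e^{-|i-j|^2/(C't)}$, where $C'$ depends only on $C$ and $d$. Expanding $G$ in powers of $S$, we may therefore take
$$\Gamma(z)=C\epsilon\sum_{t\ge1}(1+\epsilon)^{-t}t^{-d/2}\sum_{l\in L\mathbb Z^d}e^{-|z+l|^2/(Ct)}.$$
Summation gives (A4), using $d\le3$. Replacing $\Gamma$ by its maximum over unit balls changes only the constants, which gives the bounds for sums. ∎

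### 2. Concentration

Put $v(\epsilon)=\epsilon^{d/2-2}/\rho$. From now on assume that
$$L^{-2}\le\epsilon\le1,\qquad v(\epsilon)\log(2\epsilon L^2)\to0.\tag{A5}$$
This condition persists when $\epsilon$ is increased. It implies $v\log^2L=o(\rho)$. Indeed, this is immediate if $\rho\ge\log^2L$. Otherwise $1/\epsilon\le\rho^2\le\log^4L$, so $v\log L\to0$, while $\log L=O(\rho)$.

For fixed $\eta$, let $\Omega_\eta$ be the event that $\operatorname{osc}h\le\eta$ and every axis-parallel cube of side $\eta$ contains $(1\pm\eta)\rho\eta^d$ vertices. This event is translation invariant. Its condition on the counts holds on regular configurations for large $N$.

We construct a cutoff function for $\Omega_\eta$. Consider the variables $(\bar h_b-\bar h_{b'})/\eta$ and $\pm(N_b/(\rho\eta^d)-1)/\eta$, where $b,b'$ are $\eta$-cells and $\bar h_b$ is the mean of $h$ on $b$. List them as $Y_1,\dots,Y_I$, and put
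$$\Sigma=\frac1{\log I}\log\sum_jI^{Y_j},\qquad\chi=\min\bigl(1,(3-\Sigma)_+\bigr).$$
Set $\chi=0$ on configurations that are not $\eta$-regular. Since $\max Y_j\le\Sigma\le\max Y_j+1$, we have $\chi=1$ on $\Omega_\eta$. By Lemma 8, $\chi>0$ implies $\operatorname{osc}h\le C\eta$.

Write $D_y\Phi=\Phi(\mathcal V\cup y)-\Phi(\mathcal V)$. Call $(\mathcal V,y)$ *admissible* if $\chi(\mathcal V)+\chi(\mathcal V\cup y)>0$. Both configurations are then $\eta$-regular. At weight $a=0$, the equation for $h_y$ places it within $C\eta$ of the range of the other entries. So $\operatorname{osc}h\le C\eta$ at one end of the interpolation. By (A3), Lemma 9 and continuity, such a bound holds along the whole interpolation, and
$$0\le D_yh_i\le\frac{C\,\Gamma(i-y)}{\epsilon\rho}\le C\sqrt{v/\rho}.\tag{A6}$$

**Lemma 10.** *Suppose that $\rho|D_y\Phi|\le f_{\mathcal V}(y)$ for admissible pairs, where $\|f_{\mathcal V}\|_2,\|f_{\mathcal V}\|_\infty\le B_0$. If $\mathbb P(\Omega_\eta,\Phi\le t_0)\ge1/4$, then for $t>0$*
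$$\mathbb P(\Omega_\eta,\ \Phi\ge t_0+t)\le\exp\bigl(-\min(c\rho t^2/B_0^2,\ c_\eta/v)\bigr).$$

*Proof.* By (A6), each function $y\mapsto\rho D_yY_j$ has $L^2$ and $L^\infty$ norms at most $C_\eta\sqrt{\rho v}$ on the admissible set. In particular, $|D_yY_j|\log I=o(1)$. It follows that $|D_y\Sigma|$ is at most $C$ times a convex combination of the $|D_yY_j|$, with coefficients independent of $y$. So $\rho D_y\chi$ obeys the same norm bounds.

Let $X=\chi\min(1,(\Phi-t_0)_+/t)$. Then $\mathbb EX\le3/4$, and $X=1$ on the event to be estimated. Both norms of $\rho D_yX$ are at most $B_0/t+C_\eta\sqrt{\rho v}$.

Wu's inequality [19, Proposition 3.1] states that if $|D_yX|\le b$ and $\rho\int(D_yX)^2dy\le a^2$, then
$$\mathbb P(X>\mathbb EX+u)\le\exp\Bigl(-\frac u{2b}\log\bigl(1+bu/a^2\bigr)\Bigr).$$
Apply it with $u=1/5$, noting that $\rho v\ge1$. ∎

Write $\Omega=\Omega_{\eta_0}$, and suppose that $\mathbb P(\Omega)\ge2/3$. By the Mecke formula,
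$$\mathbb P(\mathcal V\cup z\in\Omega)=\mathbb E[\,|\mathcal V|1_\Omega]/N\ge1/2.$$
Let $b_\epsilon$ be a median of $h_z(\mathcal V\cup z)$ conditional on this event. By translation invariance it does not depend on $z$. The proof of Lemma 10 applies equally to $\mathcal V\cup z$, with $\Phi=\pm h_z$ and $B_0=C\sqrt{\rho v}$. A second use of the Mecke formula gives, for every set $D$ and $0<t\le1$,
$$\mathbb E\bigl[1_\Omega\,\#\{i\in D:|h_i-b_\epsilon|\ge t\}\bigr]\le2\rho|D|e^{-ct^2/v}.\tag{A7}$$

### 3. Decreasing $p$

**Lemma 11.** *Under (A5), $\sup_{\epsilon\le\epsilon'\le1}\operatorname{osc}h^{\epsilon'}\to0$ in probability.*

*Proof.* For $\epsilon'\ge1/2$, the oscillation is at most $C\eta_N$ whp. Since $\epsilon G$ is stochastic, (A2) shows that the oscillation at most doubles while $\epsilon'$ is halved. It therefore suffices to consider the values $\epsilon_j=2^{-j}\epsilon_0$, starting in $(1/2,1]$ and ending at $\epsilon$.

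Let $o_j=\operatorname{osc}h^{\epsilon_j}$, and let $\Omega^j$ be the event $\Omega$ at $\epsilon_j$. Put
$$t_j=C_0\sqrt{v(\epsilon_j)\log(2\epsilon_jL^2)},$$
with $C_0$ large. Since $v(\epsilon_j)$ grows geometrically, (A5) gives $\sum_jt_j\to0$. Let $n_j$ be the number of vertices with $|h_i^{\epsilon_j}-b_{\epsilon_j}|\ge t_j$.

On $\Omega^j$, Lemma 9 applies for all $\epsilon'\in[\epsilon_{j+1},\epsilon_j]$. By the Cauchy–Schwarz inequality, every row of $T$ gives these $n_j$ vertices mass at most
$$\pi_j=C\epsilon_j^{d/4}(n_j/\rho)^{1/2}.$$
Hence, by (A2),
$$\operatorname{osc}(\epsilon'Gh^{\epsilon_j})\le2(\epsilon_j+\pi_j)o_j+2t_j.$$
Apply Gronwall's inequality to $h^{\epsilon'}-h^{\epsilon_j}$, in the variable $\log(1/\epsilon')$. This gives
$$o_{j+1}\le(1+2\epsilon_j+2\pi_j)o_j+2t_j.\tag{A8}$$

If $\mathbb P(\Omega^j)\ge2/3$, then (A7) gives $\mathbb E[\pi_j1_{\Omega^j}]\le C/(\epsilon_jL^2)$. These bounds have a bounded sum. Put $\delta=C\eta_N+2\sum_jt_j$, which tends to zero.

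Suppose that $\mathbb P(\Omega^i)\ge2/3$ for all $i\le j$. With probability $1-o(1)$, uniformly in $j$, the configuration is regular and
$$\sum_{i\le j}\pi_i1_{\Omega^i}\le\tfrac14\log(1/\delta).$$
On this event, (A8) gives successively $o_i\le C\sqrt\delta$ for all $i\le j+1$. In particular, $\mathbb P(\Omega^{j+1})\ge2/3$. Induction on $j$ completes the proof. ∎

*Proof of Theorem 3.* Since $v(L^{-2})=1/(Nr^4)\to0$, Lemma 11 covers $L^{-2}\le\epsilon\le1$.

For smaller $\epsilon$, as long as $\operatorname{osc}h\le1$, the proof of Lemma 9 bounds the $\lceil L^2\rceil$-step density of $S$ on the torus by $CL^{-d}$. The Poincaré inequality for $\mathcal D$ gives $S^2$ a spectral gap of at least $cL^{-2}$. Hence $\operatorname{osc}(S^tf)\le Ce^{-ct/L^2}\operatorname{osc}f$, and so $\operatorname{osc}(Gh)\le CL^2\operatorname{osc}h$.

By (A2), the oscillation grows by at most a constant factor on $(0,L^{-2}]$. It therefore remains $o(1)$. Finally, $x^{(p)}\to x^{(1)}$ as $p\downarrow1$, by uniqueness of the maximizer. ∎

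## Appendix B: The effective potential

Assume that $Nr^4\to0$. Choose
$$K=\min(\ell,\Lambda)^{1/5},\qquad\epsilon=K/\ell^2.$$
Then $v$ is of order $K^{d/2-2}/\Lambda$. Thus $v\Lambda\to0$, $K^2v\to0$, and (A5) holds. Define
$$Z=h^\epsilon-b_\epsilon,\qquad V=\epsilon Z/\omega,\qquad\lambda_*=\bar\lambda e^{\epsilon b_\epsilon}.$$
By Lemma 11 and (A7), $\max|Z_i|\to0$ in probability. In particular, $|V|\le K$ whp. Since $\epsilon h=o(1)$ whp, we also have $\lambda_*\sim\bar\lambda$.

**Lemma 12.** *For fixed $s$, whp every grid box $B$ of side $\ell$ and every grid box $b$ of side $s\ell$ satisfy*
$$\frac1n\sum_{i\in B}V_i^2\le C,\qquad\frac1{N_b}\sum_{i\in b}V_i=\xi_b+o(1).$$

*Proof.* For the first claim, define $\tilde V$ by truncating $Z$ to $[-1,1]$, and let
$$\Phi=\Bigl(1+\frac1n\sum_{i\in B}\tilde V_i^2\Bigr)^{1/2}.$$
By (A7), $\mathbb E[1_\Omega(\Phi^2-1)]\le CK^2v\to0$. For admissible pairs, (A6) gives $|D_y\tilde V_i|\le C\ell^2\Gamma(i-y)/\rho\le1$. Therefore
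$$\rho|D_y\Phi|\le\frac{C\ell^{2-d}}\rho\sum_{i\in B}\frac{|\tilde V_i|+1}\Phi\,\Gamma(i-y)+CK^2\ell^{-d}1_B(y).$$
The coefficients satisfy $\rho^{-1}\sum_{i\in B}(|\tilde V_i|+1)^2/\Phi^2\le C\ell^d$. By (A4), Schur's test and the Cauchy–Schwarz inequality, Lemma 10 applies with $B_0=C\ell^{2-d/2}$. Since $\rho/B_0^2\ge c\Lambda$ and $1/v\gg\Lambda$, a large constant $t$ gives $\mathbb P(\Omega,\Phi\ge2+t)\le e^{-2\Lambda}$. A union bound over the boxes proves the first claim.

For the second claim, let $\Phi=N_b^{-1}\sum_{i\in b}V_i-\xi_b$. For a single box, both terms tend to zero in probability. Fix a small $\eta$. For admissible pairs, reversibility gives
$$T_{iy}/a=e^{(1+\epsilon)(h_y-h_i)}T_{yi}=(1+O(\eta))T_{yi}.$$
So (A3) yields, with sums over the old vertices,
$$\sum_{i\in b}D_yV_i=(1+O(\eta))\frac{k-1}\omega\int_0^1\sum_{i\in b}T_{yi}\,da.$$
The matrix $T$ is stochastic and $T_{yy}=o(1)$. By (A4), the inner sum equals
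$$(1+o(1))1_b(y)+O\bigl(e^{-c\sqrt\epsilon\operatorname{dist}(y,\partial b)}\bigr).$$
After division by $N_b$, the leading term cancels $D_y\xi_b$. The new entry $V_y$ changes the mean by only $O(K/N_b)$ when $y\in b$. Hence
$$\rho|D_y\Phi|\le C_s\ell^{2-d}\bigl(\eta1_b(y)+e^{-c\sqrt\epsilon\operatorname{dist}(y,\partial b)}\bigr).$$
For large $N$, we may take $B_0=C_s(\eta+K^{-1/4})\ell^{2-d/2}$ in Lemma 10. For any fixed $t>0$, a sufficiently small $\eta$ gives $\mathbb P(\Omega_\eta,|\Phi|\ge2t)\le2e^{-2\Lambda}$. Since $\mathbb P(\Omega_\eta)\to1$, a union bound finishes the proof. ∎

## Appendix C: Proof of Proposition 4

We return to units of $\ell r$. Write a probability vector as $x=e^Zy$, so that $x_i=(1+o(1))y_i$. Equation (A1) gives the exact identity
$$\mathcal R(x)=\lambda_*\sum_ie^{\epsilon Z_i}x_i-\sum_Ee^{Z_E}\Psi_E(y).$$
Since $\epsilon^2/\omega\to0$, it follows that
$$J(x)=\sum_iV_ix_i-(1+o(1))\mathcal K+o(1),\qquad\mathcal K=\frac1{\omega\bar\lambda}\sum_E\Psi_E(y).\tag{C1}$$

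*The potential term.* By Lemma 12, $V$ is bounded in $L^2$ on unit boxes, and its means on boxes of side $s$ are $\xi_b+o(1)$. Let $\bar U$ be the mean of $U$ on each such box. The Sobolev–Poincaré inequality gives
$$\|U-\bar U\|_{L^4(b)}\le Cs^{1-d/4}\|\nabla U\|_{L^2(b)}.$$
The function $V$ minus its box means is orthogonal to $\bar U^2$. Applying Hölder's inequality and the Sobolev inequality on each unit box, and summing, we obtain
$$\int|V|U^2\le\tfrac12\|\nabla U\|_2^2+C\|U\|_2^2,\qquad\Bigl|\int(V-\xi)U^2\Bigr|\le Cs^{1/4}\|U\|_{H^1}^2.\tag{C2}$$

*Part (a).* Regard $y$ as a compactly supported function on $\mathbb R^d$, and let $\bar y$ be its average on $\eta_N$-cells. Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+\ell^{1/2}|z|^2})$. Define $U\ge0$ by $U^2=(n\bar y)*\varphi$. Then $\|U\|_2=1+o(1)$.

Apply Jensen's inequality to each $k$-tuple of distinct $\eta_N$-cells whose union is a clique, and then to the convolution with $\varphi$. This gives
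$$\omega\mathcal K\ge(1-o(1))\int\mathbb E\,\Psi\bigl(U^2(z+\zeta_1/\ell),\dots,U^2(z+\zeta_k/\ell)\bigr)\,dz.$$
Here $\zeta$ is uniform on the part of $\mathcal Z$ where all pairwise distances lie between $2\sqrt d\,\eta_N$ and $1-2\sqrt d\,\eta_N$.

The function $f=\log U^2$ satisfies $|\nabla f|\le C\ell^{1/4}$ and $|\nabla^2f|\le C\ell^{1/2}$. By Taylor expansion and rotation invariance, the integrand equals
$$U^2\Bigl(\frac{\sigma+o(1)}{4\ell^2}|\nabla f|^2+O(\ell^{-9/4})\Bigr).$$
Therefore
$$\|\nabla U\|_2^2\le(1+o(1))\mathcal K+o(1).\tag{C3}$$

By (3) and the Cauchy–Schwarz inequality, $\rho^{-1}\sum|y_i-y_j|\le C\sqrt{\mathcal K}/\ell$, where the sum runs over pairs in equal or touching cells. So $ny$, $n\bar y$ and the function formed by the cell means of $ny$ are within $C\sqrt{\mathcal K}/\ell$ of one another in $L^1$. The last function has total variation at most $C\sqrt{\mathcal K}$. Hence
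$$\|ny-U^2\|_{L^1}\le C\ell^{-1/4}\sqrt{\mathcal K}.\tag{C4}$$

Since $|V|\le\ell^{1/5}$, equations (C2)–(C4) give
$$\sum_iV_ix_i=\int VU^2+o(1+\mathcal K).$$
If $J(x)\ge-1$, then (C1), (C3) and the first bound in (C2) force $\mathcal K\le C$. The second bound in (C2), together with (C3) and (C4), now proves (a) after normalizing $U$.

*Part (b).* Put $y_i=U(i)^2/n$, and let $x$ be proportional to $e^Zy$. Where $U\ge\delta$, regularity and Taylor expansion show that the contribution to $\mathcal K$ is at most $\|\nabla U\|_2^2+o(1)$. By (3), the remaining hyperedges contribute $O(|\{0<U<2\delta\}|)+o(1)$. Letting $\delta\to0$ gives $\mathcal K\le\|\nabla U\|_2^2+o(1)$.

Also $\|ny-U^2\|_{L^1}=O(1/\ell)$, so $\sum_iV_ix_i=\int VU^2+o(1)$. All these estimates are uniform over translates. Equations (C1) and (C2) prove (b). ∎
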